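# ON THE SECOND TERM OF THE MINIMAX RISK FOR DENSITIES WITH BOUNDED SPECTRUM

Claude

*Autonomous unpublished manuscript*

Suppose that the characteristic function of a density on $R^k$ vanishes outside a known symmetric convex body $\Lambda$. The minimax quadratic risk in $L_2$ is known to be equivalent to $\operatorname{meas}\Lambda/((2\pi)^kn)$. We prove that the next term is $-\gamma(\Lambda)n^{-1-1/(k+2)}$ and identify the positive constant $\gamma(\Lambda)$ as the value of a variational problem. Kernel estimators with nonrandom kernels do not attain this term.

*Key words and phrases.* Nonparametric density estimation, entire functions of exponential type, second-order minimax risk, van Trees inequality.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. vectors in $R^k$ with density $f\in\Sigma_\Lambda$. Here $\Sigma_\Lambda$ consists of all densities whose spectrum (the support of the Fourier transform) lies in a symmetric compact set $\Lambda$. We assume throughout that, for some ball $\mathbb B$ centered at the origin,

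$$(1-\theta)\Lambda+\theta\mathbb B\subset\Lambda,\qquad 0\le\theta\le1. \tag{1.1}$$

Every symmetric convex body has this property. Put

$$\Delta_n(\Lambda)=\inf_{f_n}\sup_{f\in\Sigma_\Lambda}E_f\|f_n-f\|^2,\qquad \kappa=(2\pi)^{-k}\operatorname{meas}\Lambda,$$

where $\|\cdot\|$ is the $L_2$ norm and $f_n$ is an arbitrary estimator.

Ibragimov and Hasminskii (1982) proved that $n\Delta_n(\Lambda)\to\kappa$; this is formula (5.1) of Hasminskii and Ibragimov (1990). The latter paper traces the result to the reproducing kernel $S(x)=(2\pi)^{-k}\int_\Lambda e^{it\cdot x}dt$. Write $S_y=S(\cdot-y)$. The estimator

$$\bar f_n=n^{-1}\sum_{i=1}^nS_{X_i}$$

is unbiased and has risk $(\kappa-\|f\|^2)/n$, so its maximal risk is exactly $\kappa/n$.

The limit $\kappa$ depends only on the volume of $\Lambda$, and the risk of $\bar f_n$ approaches its supremum only when $f$ spreads out to infinity. We ask by how much $\kappa/n$ can be improved over the whole class, and whether the shape of $\Lambda$ then matters.

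By (1.1) the boundary of $\Lambda$ is Lipschitz. Let $\sigma$ be its surface measure (the counting measure if $k=1$) and $\nu$ its outer normal. Define

$$\omega(t)=(2\pi)^{-k}\operatorname{meas}(\Lambda\setminus(\Lambda+t)),\qquad b=(2\pi)^{-k}\int_\Lambda\sqrt{\omega(t)}\,dt,$$

$$\mathcal E_0(g,h)=\frac1{(2\pi)^{k+1}}\int_{\partial\Lambda}d\sigma\int_0^\infty\frac{dr}{r^2}\int\big(g(x+r\nu)-g(x)\big)\big(h(x+r\nu)-h(x)\big)dx .$$

For $F\ge0$ put $\mathcal D(F)=\mathcal E_0(F,\ln F)$. Here $(p-q)(\ln p-\ln q)$ means $0$ if $p=q=0$ and $+\infty$ if exactly one of $p,q$ vanishes. Let $\iota=1$ for $k=1$ and $\iota=0$ for $k\ge2$, and set

$$\mathcal J(F)=\mathcal D(F)+2b\int\sqrt F+\iota\|F\|^2,\qquad \gamma=\gamma(\Lambda)=\inf_F\mathcal J(F). \tag{1.2}$$

The infimum is over all probability densities on $R^k$.

**THEOREM 1.1.** *Let $\Lambda$ be a symmetric compact set satisfying (1.1). Then $0<\gamma(\Lambda)<\infty$ and, as $n\to\infty$,*

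$$\Delta_n(\Lambda)=\frac{\operatorname{meas}\Lambda}{(2\pi)^kn}-\frac{\gamma(\Lambda)+o(1)}{n^{1+1/(k+2)}} .$$

*In particular, for $\Lambda=[-\lambda,\lambda]$,*

$$\Delta_n(\Lambda)=\frac{\lambda}{\pi n}\Big(1-\frac{c_*+o(1)}{n^{1/3}}\Big),$$

*where $c_*$ is an absolute constant with $12^{1/3}\le c_*\le33^{1/3}$.*

Here is a heuristic explanation of the exponent. Let $f$ be a smooth profile of diameter $L$ carrying a ripple of relative size $\eta$. Outside $\Lambda$ the empirical characteristic function is pure noise, but it is correlated with the noise inside $\Lambda$. Exploiting this correlation saves a fraction $L^{-1}+\eta^2$ of the risk. Shrinking the ripple saves a fraction $L^k/(n\eta^2)$. The total saving is smallest for $L\asymp\eta^{-2}\asymp n^{1/(k+2)}$.

The estimator $\bar f_n$ and its relatives have been studied by Davis (1977), Chacón, Montanero and Nogales (2007) and Glad, Hjort and Ushakov (2007). Agarwal, Chen and Sarma (2015) treat a likelihood method for such densities. We know of no earlier improvement of the remainder $o(1/n)$ in the result of 1982.

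Second-order minimax theory goes back to Levit (1980) and Bickel (1981) for finite-dimensional parameters. Golubev and Levit (1996) developed it for distribution functions under smoothness constraints. In those problems a constraint limits the spread of the least favorable prior. Here the size of the ripple is limited instead by the dependence of the Fisher information on $f$. Reducing variance by means of known constraints is classical [Koshevnik and Levit (1976)], and the functional $\mathcal D$ comes from the trace asymptotics of Kac (1954) and Widom (1960).

Section 2 prepares the tools. Sections 3 and 4 prove the two bounds, and Section 5 estimates the constant.

## 2. An approximation problem

From now on $L=n^{1/(k+2)}$, $\tilde g(x)=g(x/L)$ and $g_L=L^{-k}\tilde g$. We write $\hat g(t)=\int e^{it\cdot x}g(x)dx$. The Fourier multiplier with symbol $a$ is $a(D)$, and its convolution kernel is $\check a$. Put $P=1_\Lambda(D)$ and $Q=I-P$.

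Functions are identified with multiplication operators. For operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and product, $\|\cdot\|_{op}$ is the operator norm, and $B(x,x')$ is the kernel of $B$. A *mollifier* is an even Schwartz probability density with compact spectrum.

We have

$$c\min(|t|,1)\le\omega(t)\le C\min(|t|,1). \tag{2.1}$$

The upper bound follows from (1.1). The lower bound holds because $\omega$ is subadditive and equals $\kappa$ for $|t|>\operatorname{diam}\Lambda$. Furthermore, for vectors $s_1,\dots,s_m$,

$$L\operatorname{meas}\{t\in\Lambda:\ t+s_j/L\notin\Lambda\text{ for some }j\}\to\int_{\partial\Lambda}\max_j(s_j\cdot\nu)_+\,d\sigma . \tag{2.2}$$

To see this, write $\partial\Lambda$ locally as a Lipschitz graph and use Rademacher's theorem and bounded convergence. By (2.1) the left sides are Lipschitz in $(s_j)$ uniformly in $L$, so the convergence is locally uniform. In particular $L\omega(t/L)$ tends to the norm $\omega_0(t)=(2\pi)^{-k}\int(t\cdot\nu)_+d\sigma$.

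Let $g,h$ be real functions differing from constants by elements of $L_2$; the constants are dropped in $\hat g,\hat h$. Since $\widehat{S^2}=\kappa-\omega$,

$$\begin{aligned}\mathcal E(g,h):=\langle QgP,QhP\rangle&=(2\pi)^{-k}\int\omega\,\hat g\,\overline{\hat h}\\&=\tfrac12\iint S^2(x-x')\big(g(x)-g(x')\big)\big(h(x)-h(x')\big)dx\,dx' .\end{aligned}\tag{2.3}$$

Similarly $\mathcal E_0(g,h)=(2\pi)^{-k}\int\omega_0\hat g\overline{\hat h}$. We abbreviate $\mathcal E(g)=\mathcal E(g,g)$, and likewise for $\mathcal E_0$. The commutator of $g$ and $P$ satisfies $\|[g,P]\|^2=2\mathcal E(g)$.

Let $B=QBP$ be a real Hilbert–Schmidt operator. Since $Qf=0$, the statistic $B(X_1,\cdot)$ has mean zero for every $f\in\Sigma_\Lambda$. We approximate the error $S_{X_1}-f$ by such statistics:

$$E_f\|S_{X_1}-f-B(X_1,\cdot)\|^2=\kappa-\|f\|^2-\Gamma(B,f), \tag{2.4}$$

where

$$\Gamma(B,H)=2\langle QHP,B\rangle-\|H^{1/2}B\|^2 .$$

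Suppose that $H$ lies between two positive constants and differs from a constant by an element of $L_2$. Let $T_H$ be the inverse of $PH^{-1}P$ on the range of $P$, extended by zero. Then $\Gamma(\cdot,H)$ is maximized by

$$B_H=(QHQ)^{-1}QHP=P-H^{-1}T_H . \tag{2.5}$$

Indeed, the last expression satisfies $PB=0$ and $QHB=QHP$. The operator $PHP-T_H=PHB_H$ is nonnegative, and the maximum of $\Gamma(\cdot,H)$ is

$$G(H)=\operatorname{tr}(PHP-T_H).$$

The next lemma is a form of the Kac–Widom theorem. We include their argument because we need uniformity.

**LEMMA 2.1.** *Fix $\tau>0$ and a mollifier $\rho$, and put $M=2+\|\rho\|_\infty/\tau$. Uniformly over $H=\tau+\rho*F$, where $F$ is any density,*

$$L\,G(H_L)\to\mathcal D(H).$$

*The operator $B=B_{H_L}$ satisfies $\|B\|_{op}\le M$, $\|B(x,\cdot)\|\le M\sqrt\kappa$ and $B=B\Pi$. Here $\Pi$ is the projection onto the frequencies in $\Lambda\setminus(1-C/L)\Lambda$, a set of measure $O(1/L)$.*

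**PROOF.** The two norm bounds follow from the second expression in (2.5). The first expression gives $B=B\Pi$, because the spectrum of $H_L$ has radius $O(1/L)$.

Put $h=1-\tau/H$ and $g=\tilde h$. Uniformly in $F$, we have $0\le h\le\vartheta<1$, and $h$ and each of its derivatives are bounded in $L_1$. Thus $\hat h$ decays uniformly faster than any power. Expansion in geometric series gives

$$L\,G(H_L)=\tau\sum_{m\ge2}J_m,\qquad J_m=L^{1-k}\operatorname{tr}\big(Pg^mP-(PgP)^m\big).$$

We have

$$Pg^mP-(PgP)^m=\sum_{j=1}^{m-1}(PgP)^{m-1-j}PgQg^jP,$$

and $\|Qg^jP\|\le j\vartheta^{j-1}\|QgP\|$ by (2.3). Since $\mathcal E(g)\le CL^{k-1}$, it follows that $|J_m|\le Cm^2\vartheta^{m-2}$.

Computing the trace in the frequency variables, we find

$$J_m=(2\pi)^{-km}\int\hat h(t_1)\cdots\hat h(t_m)\,V_L\,dt_1\cdots dt_{m-1},$$

where $t_1+\dots+t_m=0$ and $V_L$ is the left side of (2.2) for $s_j=t_1+\dots+t_j$. We now use an identity of Kac (1954): averaged over all orderings of real numbers $a_1,\dots,a_m$, the quantities

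$$\max_j(a_1+\dots+a_j)_+\qquad\text{and}\qquad\sum_j j^{-1}(a_1+\dots+a_j)_+$$

are equal. With (2.2) it gives, uniformly in $F$,

$$J_m\to\sum_{j=1}^{m-1}j^{-1}\mathcal E_0(h^j,h^{m-j}).$$

Finally, $\tau\sum_{i,j\ge1}j^{-1}\mathcal E_0(h^j,h^i)=\mathcal E_0(\ln H,H)$ by monotone convergence. □

## 3. Upper bound

Fix $\varepsilon\in(0,1)$, $\tau>0$ and a mollifier $\rho$. Choose an even function $a\in C_c^\infty(\operatorname{int}\Lambda\setminus\{0\})$ with

$$0\le a\le\sqrt{(1-\varepsilon)\omega},\qquad b_a:=(2\pi)^{-k}\int a\ \ge(1-\varepsilon)b .$$

Put

$$\tau_n=\tau L^{-k},\qquad\delta=L^{-1/4},\qquad\ell=\delta\sqrt{\tau_n},\qquad m=\lfloor\delta^2n\rfloor .$$

Note that $n\tau_n=\tau L^2$. Let $[\,\cdot\,]_\ell$ denote truncation to the interval $[-\ell,\ell]$.

Let $\mathcal B$ be the set of real Hilbert–Schmidt operators $B=QBP$ with $\|B(x,\cdot)\|\le(M+1)\sqrt\kappa$ for almost all $x$. For $B\in\mathcal B$ put

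$$h_B(x)=2\langle B(x,\cdot),S_x\rangle-\|B(x,\cdot)\|^2 .$$

Then $\Gamma(B,f)=\langle f,h_B\rangle$ and $\|h_B\|\le C\|B\|$. Let $\widehat B$ be the first member of a fixed dense sequence in $\mathcal B$ at which

$$\langle\bar f_m,h_B\rangle-\tau_n\|B\|^2 \tag{3.1}$$

is within $1/n$ of its supremum. It depends on $X_1,\dots,X_m$ only. Our estimator is

$$f_n^*=\bar f_n-\frac1n\sum_{i>m}\widehat B(X_i,\cdot)-\frac{z_n}{\sqrt n},\qquad z_n=\left[\frac{a(D)\bar f_n}{\sqrt{(\bar f_n)_++\tau_n}}\right]_\ell . \tag{3.2}$$

The second term removes correlated noise, and the third shrinks the ripple. Define

$$\phi(p)=\frac p{\sqrt{p+\tau}},\qquad \mathcal J_\tau(F)=\mathcal D(\tau+F)+2b\int\phi(F)+\iota\|F\|^2,$$

and let $\gamma_\tau$ be the infimum of $\mathcal J_\tau$ over densities.

**THEOREM 3.1.** (i) *If $\mu=\int|x|\rho(x)dx$ is small enough, depending on $\varepsilon,\tau,\Lambda$, then*

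$$\sup_{f\in\Sigma_\Lambda}nE_f\|f_n^*-f\|^2\le\kappa-\frac{(1-\varepsilon)\gamma_\tau+o(1)}L .$$

(ii) *We have $\gamma<\infty$, and $\gamma_\tau\to\gamma$ as $\tau\to0$.*

For the proof, write $f=F_L$ and put

$$H=f+\tau_n,\qquad s=\sqrt H,\qquad y=a(D)f,\qquad z=[y/s]_\ell,$$

$$G^*=\sup_{B\in\mathcal B}\Gamma(B,H),\qquad\Xi=G^*+1/L .$$

All $O$ and $o$ terms in this section are uniform in $f\in\Sigma_\Lambda$. Constants $C$ may depend on the fixed parameters, while constants $C_\Lambda$ depend on $\Lambda$ only. For $B\in\mathcal B$,

$$\|sB\|^2=4\Gamma(B/2,H)-2\Gamma(B,H)\le4G^*-2\Gamma(B,H). \tag{3.3}$$

**LEMMA 3.1.** $\mathcal E(s)\le C_\Lambda G^*$.

**PROOF.** Put $A=PsP$, $A'=QsQ$ and $Y=QsP$, so that $\|Y\|^2=\mathcal E(s)$. The operator

$$B=\int_0^\infty e^{-tA'}Ye^{-tA}dt$$

solves $A'B+BA=Y$. Positivity of $s$ gives $|\langle g',Yg\rangle|^2\le\langle g',A'g'\rangle\langle g,Ag\rangle$. Also $\int_0^\infty\|A^{1/2}e^{-tA}g\|^2dt\le\|g\|^2/2$, and the same holds for $A'$. Hence $\|B\|_{op}\le1/2$.

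Since $QHP=YA+A'Y$, we have $\langle QHP,B\rangle=\|Y\|^2$. Since $\langle A'B,BA\rangle\ge0$, we have $\|A'B\|\le\|Y\|$. Therefore $\|sB\|=\|A'B+Y^*B\|\le\frac32\|Y\|$.

Let $P'$ be the projection onto the frequencies in a centered ball containing $\Lambda+\Lambda$. Then $\langle QHP,P'B\rangle=\|Y\|^2$ and $\|(P'B)(x,\cdot)\|\le C_\Lambda$. Applying (2.1) to $\Lambda$ and to this ball, we get

$$\|sP'B\|\le\|sB\|+\tfrac12\|[s,P']\|\le C_\Lambda\|Y\| .$$

So for a small $c>0$ depending only on $\Lambda$, we have $cP'B\in\mathcal B$ and $\Gamma(cP'B,H)\ge c\|Y\|^2$. □

Put $K=S^2+|\check a|$ and $r(x)=\int K(x-x')(s(x')-s(x))^2dx'$. By Plancherel's theorem, (2.1) and Lemma 3.1,

$$\|r\|_1\le C\mathcal E(s)=O(\Xi). \tag{3.4}$$

Since $\int\check a=0$, expanding $s(x')^2$ about $s(x)$ gives

$$|y-2s\,a(D)s|\le r,\qquad|a(D)s|\le C\sqrt r,\qquad K*f\le C(H+r). \tag{3.5}$$

The next lemma is the main point. It shows that $G^*$ pays for the squared bias of the shrinkage and still leaves the contribution of the smooth profile.

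**LEMMA 3.2.** $\|z\|^2\le(1-\varepsilon)\big(G^*-L^{-1}\mathcal D(\tau+\rho*F)\big)+o(\Xi)$.

**PROOF.** We have $z^2\le zy/s$ and $|z|\le\delta s$. So (3.5) gives

$$\|z\|^2\le2\langle z,a(D)s\rangle+\delta\|r\|_1 . \tag{3.6}$$

As $\|a(D)s\|^2\le\mathcal E(s)$, it follows that $\|z\|^2=O(\Xi)$. Put

$$v=(1-\varepsilon)^{-1}(a/\omega)(D)z,\qquad u=v/s,\qquad B_1=QuP .$$

The function $\omega=\kappa-\widehat{S^2}$ does not vanish on the support of $a$. By Wiener's lemma, $a/\omega$ is the Fourier transform of an integrable function. Hence

$$\|v\|^2=O(\Xi),\qquad\|u\|_\infty\le C\delta,\qquad\|B_1(x,\cdot)\|=\|u(x)S_x-P(uS_x)\|\le C\delta .$$

From $sB_1=QvP+[s,Q]uP$ we obtain

$$\|sB_1-QvP\|=O(\delta\sqrt\Xi). \tag{3.7}$$

For increments $\Delta$ between two points $x,x'$ one has

$$\Delta(s^2)\Delta u=2\Delta s\,\Delta(su)-(u(x)+u(x'))(\Delta s)^2 .$$

By (2.3) and (3.6), therefore,

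$$\langle QHP,B_1\rangle=2\mathcal E(s,v)+o(\Xi)\ge(1-\varepsilon)^{-1}\|z\|^2-o(\Xi).$$

The choice of $a$ gives $\mathcal E(v)\le(1-\varepsilon)^{-1}\|z\|^2$. With (3.7) this yields

$$\Gamma(B_1,H)\ge(1-\varepsilon)^{-1}\|z\|^2-o(\Xi).$$

Next let $\bar H=\rho_L*H=(\tau+\rho*F)_L$. The average of $\Gamma(\cdot,H)$ over the translates of $B_{\bar H}$, with weight $\rho_L$, equals $G(\bar H)$. So some translate $B_0$ satisfies

$$\Gamma(B_0,H)\ge G(\bar H)=L^{-1}\mathcal D(\tau+\rho*F)+o(1/L),$$

by Lemma 2.1. The same lemma shows that $B_0=B_0\Pi$ and that $B_0+B_1\in\mathcal B$ for large $n$.

By (3.3), $\|sB_0\|^2\le4G^*$. Moreover $\|v\Pi\|^2\le C\|v\|^2/L$. Hence (3.7) gives

$$\langle sB_0,sB_1\rangle=\langle sB_0,sB_1\Pi\rangle=o(\Xi).$$

Thus $G^*\ge\Gamma(B_0+B_1,H)=\Gamma(B_0,H)+\Gamma(B_1,H)+o(\Xi)$, and the lemma follows. □

**LEMMA 3.3.**

$$nE_f\|f_n^*-f\|^2\le\kappa-\|f\|^2-G^*+\|z\|^2-\frac{2b_a}L\int\phi(F)+o(\Xi).$$

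**PROOF.** The criterion (3.1) differs from $\Gamma(B,H)$ by at most

$$C\tau_n^{-1/2}\|\bar f_m-f\|\,\|sB\|\le\delta\|sB\|^2+R_0,$$

where $R_0$ does not depend on $B$ and $ER_0\le C/(\delta m\tau_n)=O(L^{-5/4})$. By (3.3),

$$(1-2\delta)\big(G^*-\Gamma(\widehat B,H)\big)\le4\delta G^*+2R_0+1/n .$$

Hence $E\Gamma(\widehat B,f)\ge E\Gamma(\widehat B,H)=G^*-o(\Xi)$ and $E\|s\widehat B\|^2=O(\Xi)$.

Put $V=n^{-1}\sum_{i>m}\widehat B(X_i,\cdot)$ and $U=\bar f_n-f-V$. Both are sums of martingale differences. So $EU=0$ and, by (2.4),

$$nE\|U\|^2\le\kappa-\|f\|^2-G^*+o(\Xi),\qquad nE\|V\|^2=O(\Xi). \tag{3.8}$$

Let $e_1=\bar f_n-f$, $e_2=a(D)e_1$, $e=|e_1|+|e_2|$ and $g=K*f$. Then $\int g\le C$, and pointwise

$$Ee^2\le Cg/n,\qquad Ee^4\le C(g^2/n^2+g/n^3).$$

Write $z_n-z=e_2/s+R$. To bound $R$, change first the numerator and then the denominator of $y/s$. For the second change use $|[p]_\ell-[\theta p]_\ell|\le(1-\theta)\ell$, valid for $0\le\theta\le1$. This gives

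$$|R|\le\frac{|e_2|}s\min\Big(1,\frac{|y|+|e_2|}{\ell s}\Big)+\frac{\delta|e_1|}s . \tag{3.9}$$

In particular $E\|z_n-z\|^2\le C/(n\tau_n)=O(L^{-2})$. Together with $\|z\|^2=O(\Xi)$ and (3.8), this yields

$$nE\|f_n^*-f\|^2=nE\|U\|^2+\|z\|^2-2\sqrt n\,E\langle e_1,\ e_2/s+R\rangle+o(\Xi). \tag{3.10}$$

On the set $\{r\le H\}$, (3.5) gives $g\le Cs^2$ and $|y|\le Cs\sqrt r$, and the moment bounds give $Ee^3\le Cgs\,n^{-3/2}$. There (3.9) implies

$$\sqrt n\,E|e_1R|\le C\Big(\frac{\sqrt{gr}}{\delta L}+\frac g{\delta L^2}+\frac{\delta g}L\Big).$$

On $\{r>H\}$ we have $g\le Cr$, and so $\sqrt n\,E|e_1R|\le Cr/L$. Integrating and using (3.4), we get $\sqrt n\,E\langle e_1,R\rangle=O(\delta\Xi)$.

Finally,

$$\sqrt n\,E\langle e_1,e_2/s\rangle=n^{-1/2}\int\frac{(S\check a)*f-fy}s .$$

Here $\int f|y|/s\le\|y\|\le C$, and $n^{-1/2}=o(1/L)$. The function $S\check a$ is even, has integral $b_a$ and is bounded in modulus by $CK$. Symmetrization and the inequality

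$$|\Delta(s^2)\,\Delta(1/s)|\le2\tau_n^{-1/2}(\Delta s)^2 \tag{3.11}$$

show that replacing $(S\check a)*f$ by $b_af$ costs $O(\|r\|_1/L)=o(\Xi)$. Since $n^{-1/2}\int f/s=L^{-1}\int\phi(F)$, the lemma follows from (3.8) and (3.10). □

**PROOF OF THEOREM 3.1.** (i) Put $\bar F=\rho*F$. The function $\phi$ is concave, and $\phi'$ is $2$-Lipschitz as a function of $(p+\tau)^{-1/2}$. Symmetrizing and using (3.11), we obtain

$$\int\big(\phi(\bar F)-\phi(F)\big)\le\int\phi'(F)(\bar F-F)\le\frac2{\sqrt\tau}\iint\rho_L(x-x')\big(s(x)-s(x')\big)^2dx\,dx' .$$

Once $\mu L\ge1$, we have $1-\hat\rho(Lt)\le\min(2,\mu L|t|)\le C_\Lambda\mu L\,\omega(t)$. By Lemma 3.1 the right side of the display is then at most $C_\Lambda\mu\tau^{-1/2}LG^*$.

Choose $\mu$ so that $2bC_\Lambda\mu\tau^{-1/2}\le\varepsilon/2$. Since $L\|f\|^2\ge\iota\|\bar F\|^2$, Lemmas 3.2 and 3.3 give

$$L\big(\kappa-nE_f\|f_n^*-f\|^2\big)\ge(1-\varepsilon)\mathcal J_\tau(\bar F)+\tfrac\varepsilon2LG^*-o(LG^*+1).$$

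This proves (i).

(ii) For the density $F=c(1+|x|)^{-3k}$, the inner integral in $\mathcal D(F)$ is at most $C\min(r,1)\ln(1+r)$. Hence $\gamma<\infty$. Also $\gamma_\tau\le\gamma$, because $\mathcal J_\tau\le\mathcal J$.

Note next that

$$\mathcal J(F)\ge\theta\gamma\qquad\text{if }F\ge0\text{ and }\theta=\textstyle\int F\le1. \tag{3.12}$$

Indeed, for $\theta>0$ the function $F(\theta^{1/k}\cdot)$ is a density, and this dilation multiplies each term of $\mathcal J$ by at most $1/\theta$.

We finish with a concentration-compactness argument [cf. Lions (1984)]. Let $\tau_j\to0$ and let $F_j$ be densities for which $\mathcal J_{\tau_j}(F_j)$ has a finite limit. Put $g_j=\sqrt{F_j+\tau_j}-\sqrt{\tau_j}$. The inequalities $g_j\le F_j/\sqrt{F_j+\tau_j}$ and

$$(p-q)\ln(p/q)\ge4(\sqrt p-\sqrt q)^2 \tag{3.13}$$

show that $g_j$ is bounded in $L_1$ and in the Sobolev space $W_2^{1/2}$. Moreover $\|g_j\|^2=1-2\sqrt{\tau_j}\|g_j\|_1\to1$.

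Divide $R^k$ into cubes of side $d$, and let $\bar g_j$ be obtained by averaging $g_j$ over each cube. The fractional Poincaré inequality gives $\|g_j-\bar g_j\|^2\le Cd$. So the cubes where $\bar g_j\le d$ contribute at most $Cd$ to $\|g_j\|^2$. There are at most $Cd^{-k-1}$ other cubes.

Along a subsequence, these other cubes stay within a bounded distance of finitely many points $x_j^l$ whose mutual distances tend to infinity. By Rellich's theorem we may also assume that $g_j(\cdot+x_j^l)\to g^l$ locally in $L_2$ and almost everywhere. Then $1\ge\sum_l\|g^l\|^2\ge1-Cd$.

Restrict the $x$-integrals in $\mathcal J_{\tau_j}$ to disjoint balls about the points $x_j^l$, with radii tending to infinity. Fatou's lemma and (3.12) give

$$\lim\mathcal J_{\tau_j}(F_j)\ge\sum_l\mathcal J\big((g^l)^2\big)\ge(1-Cd)\gamma .$$

Let $d\to0$. □

## 4. Lower bound

**THEOREM 4.1.** $n\Delta_n(\Lambda)\ge\kappa-(\gamma+o(1))/L$.

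We use the van Trees inequality with directions depending on the unknown density, an idea of Gill and Levit (1995). This dependence is what produces the function $\omega$ in the constant $b$.

**PROOF.** *The profile.* Fix a density $F$ with $\mathcal J(F)<\infty$. Let $w$ be a function with spectrum in $\mathbb B$ such that

$$0<w\le w(0)=1,\qquad w(x)\asymp(1+|x|)^{-3k},\qquad|\nabla w|\le Cw .$$

It is obtained by mollifying $(1+|x|)^{-3k}$, translating and normalizing. For small $\varepsilon>0$ put

$$W(x)=w(\varepsilon x),\qquad H=(\tau+\rho*F)/Z_0,\qquad F_0=W^2H,$$

where the constant $Z_0$ makes $F_0$ a density.

By convexity, $\mathcal D(\tau+\rho*F)\le\mathcal D(F)$ and $\|\rho*F\|\le\|F\|$. As $\tau\to0$ and the mollifier $\rho$ concentrates at the origin,

$$Z_0\to\int W^2F,\qquad\int W\sqrt{\tau+\rho*F}\to\int W\sqrt F .$$

So we can choose $\tau$ and $\rho$, depending on $\varepsilon$, with $Z_0\ge1/2$ and

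$$\limsup_{\varepsilon\to0}\Big(\mathcal D(H)+2b\int\sqrt{F_0}+\iota\|F_0\|^2\Big)\le\mathcal J(F). \tag{4.1}$$

Until the last step, $\varepsilon$ is fixed and $n\to\infty$. Lemma 2.1 applies to $H$ by homogeneity. Put

$$f_0=(F_0)_L,\qquad\eta^2=\frac1L\cdot\frac{\tilde F_0^{1/2}}{\tilde F_0+L^{-3/2}},\qquad\Omega=\{\tilde F_0\ge L^{-3/2}\},\qquad I_0=\int\sqrt{F_0}.$$

Then $\eta\le L^{-1/8}$ and $\int\eta^2\le CL^{k+1/2}$. Using dominated convergence and the integrability of $F_0^{1/4}$, we also find

$$\int\eta^2f_0\le\frac{I_0}L,\qquad\frac1n\int_\Omega\eta^{-2}=\frac{I_0+o(1)}L,\qquad\int_{\Omega^c}f_0=O(L^{-9/8}). \tag{4.2}$$

*The kernels.* Let $\beta$ be the characteristic function of an even $C^\infty$ density supported in $\varepsilon\mathbb B$. Put $T_y=T_{H_L}S_y$ and

$$c_y(x)=\tilde\beta(x-y)\tilde W(x)\tilde W(y)T_y(x).$$

Since $\int T_y^2/H_L=T_y(y)$ and $|\beta|\le\beta(0)=1$,

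$$A_y:=2c_y(y)-\int c_y^2/f_0\ \ge\ \tilde W(y)^2T_y(y)\ \ge0 .$$

The function $(S^2*H_L)(y)-T_y(y)$ is the diagonal of the kernel of $PH_LP-T_{H_L}$. It is nonnegative and has integral $G(H_L)$. Also

$$\int\tilde W^2(S^2*H_L)=\kappa-\mathcal E(\tilde W^2,H_L).$$

By (2.1) and (2.3), $|\mathcal E(\tilde W^2,H_L)|\le C_1\varepsilon/L$, where $C_1$ depends only on $\Lambda$ and $w$. Finally $\tilde W(y)^2T_y(y)\le Cf_0(y)$. Hence Lemma 2.1 and (4.2) give

$$\int_\Omega A_y\,dy\ge\kappa-\frac{\mathcal D(H)+C_1\varepsilon+o(1)}L . \tag{4.3}$$

Let $S'$ be the reproducing kernel for $(1+3\varepsilon/L)\Lambda$, and put $\theta=\tilde\beta S'$ and $\theta_y=\theta(\cdot-y)$. By (1.1), $\hat\theta$ vanishes outside $\Lambda_n=(1+4\varepsilon/L)\Lambda$. It equals one on $\Lambda+2\varepsilon\mathbb B/L$, which contains the spectrum of $c_y$.

Choose an even $\psi\in C_c^\infty(\operatorname{int}\Lambda)$ with $(2\pi)^{-k}\int_\Lambda(1-\psi)^2\le\varepsilon$.

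Let $g$ be any product of fixed real powers of $\tilde W$, $H_L$ and $\eta$. For some $p$ it satisfies

$$|g(x)/g(y)-1|\le C\,\frac{|x-y|}L\Big(1+\frac{|x-y|}L\Big)^p .$$

By (2.5), $T_y=H_L(S_y-B_{H_L}S_y)$, and Lemma 2.1 gives $\|B_{H_L}S_y\|\le C\|\Pi S_y\|=O(L^{-1/2})$. Since $\beta$ and $\check\psi$ decrease rapidly, we obtain, uniformly in $y$,

$$\Big\|\frac{g\,c_y}{g(y)f_0(y)}-S_y\Big\|\to0,\qquad\Big\|\frac{g\,\theta_y}{g(y)}-S_y\Big\|\to0,\qquad\|g\psi(D)g^{-1}-\psi(D)\|_{op}\to0 . \tag{4.4}$$

*The prior.* Let $\zeta$ be Gaussian white noise on $L_2$. Put

$$\alpha=(\omega+\varepsilon)^{-1/4},\qquad b_\varepsilon=(2\pi)^{-k}\int_\Lambda\sqrt{\omega+\varepsilon},$$

$$u(x)=\frac{\zeta\big(\alpha(D)(f_0\eta\,\theta_x)\big)}{f_0(x)},\qquad Z=\int f_0(1+u),\qquad f=\frac{f_0(1+u)}Z .$$

The variances of $u(x)$ and of its first derivatives are at most $C\eta(x)^2$. For $p>\max(k,2)$, Sobolev's inequality gives $E\|u\|_\infty^p\le C_p\int\eta^p$. Taking $p$ large, we see that the event $\|u\|_\infty>L^{-1/10}$ has probability $o(1/L)$.

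Since $\int\theta=1$, we have $Z-1=\zeta(\alpha(D)(f_0\eta))$. Hence $E(Z-1)^2\le C\int f_0^2\eta^2=O(L^{-2})$.

Put $\chi=\min\big(1,(2-L^{1/10}\|u\|_\infty)_+\big)$. This is an even function of $\zeta$ with $E\chi=1-o(1/L)$. For large $n$, we have $f\in\Sigma_{\Lambda_n}$ on the event $\{\chi>0\}$. A shift of $\zeta$ by $Y\in L_2$ changes $u$ by at most $CL^{-1/8}\|Y\|$ in the uniform norm. So $\chi$ has a Gaussian Sobolev gradient with $\|\nabla\chi\|\le CL^{-1/40}$ [Bogachev (1998), Section 5.11].

*The directions.* For $y\in\Omega$ put

$$h_y=c_y+\psi(D)(uc_y),\qquad Y_y=\alpha(D)^{-1}\big(h_y/(f_0\eta)\big).$$

The derivative of $f_0(1+u)$ with respect to $\zeta$ in the direction $Y_y$ is $\theta*h_y=h_y$. That of $f$ is $\dot f=(h_y-f\int h_y)/Z$.

Let $\nabla^*$ be the adjoint of the Gaussian gradient. We use two of its standard properties [Nualart (2006), Section 1.3]. Suppose $Y=Y^0+Y^1$, where $Y^0$ is nonrandom and $Y^1$ is linear in $\zeta$. Then

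$$E(\nabla^*Y)^2\le\|Y^0\|^2+2E\|Y^1\|^2,\qquad\nabla^*(\chi Y)=\chi\nabla^*Y-\langle\nabla\chi,Y\rangle .$$

For $Y=Y_y$, (4.4) gives $\|Y^0\|^2=(b_\varepsilon+o(1))\eta(y)^{-2}$ and $E\|Y^1\|^2\le CL^{-1/4}\eta(y)^{-2}$. By (4.2),

$$\frac1n\int_\Omega E\big(\nabla^*(\chi Y_y)\big)^2dy\le\frac{b_\varepsilon I_0+o(1)}L . \tag{4.5}$$

Let $f_n$ be any estimator. We may assume it bounded, since the densities in $\Sigma_{\Lambda_n}$ are uniformly bounded. Gaussian integration by parts, applied to the function $E_f(f_n(y)-f(y))$ of $\zeta$, gives

$$E\chi\dot f(y)=E\,E_f\Big[\big(f_n(y)-f(y)\big)\Big(\chi\sum_{i=1}^n\frac{\dot f(X_i)}{f(X_i)}-\nabla^*(\chi Y_y)\Big)\Big].$$

The second factor vanishes almost surely on $\{\chi=0\}$, and its two terms are orthogonal. Apply $2pq\le np^2+q^2/n$, use $\chi^2\le\chi$, and integrate over $\Omega$. With (4.5) this yields

$$n\Delta_n(\Lambda_n)\ge\int_\Omega E\chi\Big(2\dot f(y)-\int\frac{\dot f^2}f\Big)dy-\frac{b_\varepsilon I_0+o(1)}L . \tag{4.6}$$

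*Evaluation.* Completing the square in $Z^{-1}\int h_y$, we get

$$2\dot f(y)-\int\frac{\dot f^2}f\ge\frac1Z\Big(2h_y(y)-\int\frac{h_y^2}{f_0(1+u)}\Big)-f(y)^2 .$$

Write $h_y=(1+u)c_y-d_y$, where $d_y=(I-\psi(D))(uc_y)$. The expression in parentheses equals

$$A_y+l_y-\int\frac{d_y^2}{f_0(1+u)},\qquad l_y=2\psi(D)(uc_y)(y)-\int\frac{uc_y^2}{f_0}+2\int\frac{c_yd_y}{f_0}.$$

We treat the resulting four terms in turn.

First, $Z-1$ is odd in $\zeta$, so $E(\chi/Z)\ge E\chi(2-Z)=E\chi=1-o(1/L)$. Thus $A_y$ contributes at least the right side of (4.3).

Second, $l_y$ is odd in $\zeta$, and $|l_y|\le C\|u\|_\infty f_0(y)$ by (4.4). Hence

$$|E\chi l_y/Z|=|E\chi l_y(1/Z-1)|\le CL^{-11/10}f_0(y).$$

Third, $E\chi\|f\|^2\le(1+o(1))L^{-k}\|F_0\|^2=(\iota\|F_0\|^2+o(1))/L$.

For the last term introduce the stationary field $u_0(x)=\zeta(\alpha(D)S_x)$. By (4.4), $\sup_xE(u(x)/\eta(x)-u_0(x))^2\to0$. Using (4.4) again, we get, uniformly in $y$,

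$$E\int d_y^2/f_0=\eta(y)^2f_0(y)\Big(E\|(I-\psi(D))(u_0S)\|^2+o(1)\Big).$$

The choice of $\psi$ gives

$$\begin{aligned}E\|(I-\psi(D))(u_0S)\|^2&=(2\pi)^{-2k}\int_\Lambda\int_\Lambda\alpha(t)^2\big(1-\psi(t+t')\big)^2dt'\,dt\\&\le(2\pi)^{-k}\int_\Lambda\alpha^2(\omega+\varepsilon)=b_\varepsilon .\end{aligned}$$

On $\{\chi>0\}$ we have $Z(1+u)=1+o(1)$ uniformly. By (4.2), this term costs at most $(b_\varepsilon I_0+o(1))/L$.

Substituting these four estimates in (4.6), we obtain

$$n\Delta_n(\Lambda_n)\ge\kappa-\frac{\mathcal D(H)+2b_\varepsilon I_0+\iota\|F_0\|^2+C_1\varepsilon+o(1)}L .$$

A change of scale shows that $\Delta_n(\Lambda_n)=(1+4\varepsilon/L)^k\Delta_n(\Lambda)$. Let $n\to\infty$ and then $\varepsilon\to0$. Since $b_\varepsilon\to b$, (4.1) gives

$$\limsup_{n\to\infty}L\big(\kappa-n\Delta_n(\Lambda)\big)\le\mathcal J(F).$$

It remains to take the infimum over $F$. □

## 5. Illustrations

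Theorems 3.1 and 4.1 give the expansion in Theorem 1.1. We now show that $\gamma>0$.

Put $v=(2\pi)^{-k}\operatorname{meas}\{\omega_0\le1\}$, and let $F$ be a density with $I_F=\int\sqrt F<\infty$. The probability measure $(2\pi)^{-k}|\widehat{\sqrt F}|^2dt$ gives the set $\{\omega_0\le p\}$ mass at most $vI_F^2p^k$. By (3.13),

$$\mathcal D(F)\ge4\mathcal E_0(\sqrt F)\ge\frac{4k}{k+1}\,(vI_F^2)^{-1/k}. \tag{5.1}$$

Adding $2bI_F$ and minimizing over $I_F$, we find

$$\gamma(\Lambda)\ge c_k\,(b^2/v)^{1/(k+2)}>0, \tag{5.2}$$

where $c_k$ depends on $k$ only.

**EXAMPLE 1.** Let $\Lambda=[-\lambda,\lambda]$. Then $\kappa=\lambda/\pi$, $v=2$, $\omega(t)=|t|/(2\pi)$ on $\Lambda$, and $b^2=2\kappa^3/9$. Optimizing (1.2) over the dilations of $F$ gives $\gamma=c_*\kappa$, where

$$c_*^3=6\inf_F\big(\mathcal D(F)+\|F\|^2\big)I_F^2 .$$

This does not depend on $\lambda$. By (5.1), $\mathcal D(F)I_F^2\ge1$, and by Hölder's inequality $\|F\|^2I_F^2\ge1$. Hence $c_*^3\ge12$.

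For $F(x)=(2/\pi)(1+x^2)^{-2}$ we have $I_F^2=2\pi$ and $\|F\|^2=5/(4\pi)$. The formulas

$$\hat F(t)=(1+|t|)e^{-|t|},\qquad\ln(1+x^2)=2\int_0^\infty(1-\cos tx)e^{-t}\frac{dt}t$$

give $\mathcal D(F)=3/(2\pi)$. Hence $c_*^3\le33$. This completes the proof of Theorem 1.1.

**EXAMPLE 2.** Let $k\ge2$, and let $\Lambda$ lie between two fixed centered balls. The ball $\mathbb B$ in (1.1) may vary with $\Lambda$. The lower bound in (2.1) is then uniform, so $b\ge c$ and $\omega_0(t)\ge c|t|$.

Averaging over directions shows that the maximum of the norm $\omega_0$ on the unit sphere is at least $c\,\sigma(\partial\Lambda)$. So $\{\omega_0\le1\}$ lies in a fixed ball and in a slab of width $C/\sigma(\partial\Lambda)$. Now (5.2) gives

$$\gamma(\Lambda)\ge c\,\sigma(\partial\Lambda)^{1/(k+2)} .$$

Taking smooth, rapidly oscillating radial functions, we see that $\gamma$ is unbounded on the (nonconvex) sets of a given volume that satisfy (1.1). Thus the second term, unlike the first, is not a function of $\operatorname{meas}\Lambda$.

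## 6. Remarks and problems

1. Kernel estimators miss the second term. More precisely, if $f_n=n^{-1}\sum K_n(\cdot-X_i)$ with nonrandom $K_n\in L_2$, then

$$\sup_{f\in\Sigma_\Lambda}nE_f\|f_n-f\|^2\ge\kappa-C_\Lambda n^{-1/(k+1)} .$$

   To prove this, take a mollifier $\rho$ with spectrum in $\mathbb B$ and a large $N$. Let $t_0$ be uniform on $(1-1/N)\Lambda\setminus(2/N)\mathbb B$, and put
   $$f(x)=N^{-k}\rho(x/N)(1+\cos t_0\cdot x)\in\Sigma_\Lambda,\qquad q(t)=E|\hat f(t)|^2 .$$
   Then $\int q\le CN^{-k}$, and $q\ge cN^{-k}$ on $\Lambda$ outside a set of measure $O(1/N)$. The average risk, multiplied by $n$, is
   $$(2\pi)^{-k}\int\Big(nq|1-\hat K_n|^2+(1-q)|\hat K_n|^2\Big)\ge(2\pi)^{-k}\int_\Lambda\Big(1-q-\frac1{1+nq}\Big).$$
   The right side is at least $\kappa-C(N^{-1}+N^k/n)$. Take $N=n^{1/(k+1)}$.

2. The estimator (3.2) attains the second term if $\varepsilon$ and $\tau$ tend to zero slowly enough. The selection of $\widehat B$ is an infinite-dimensional optimization, and a simpler estimator with the same property would be useful.

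3. We have not solved the variational problem (1.2) in closed form, even for $k=1$. The ratio $\gamma(\Lambda)/\kappa$ is invariant under invertible linear maps of $\Lambda$, because $\Delta_n(\Lambda)/\kappa$ is. We do not know which convex bodies make it largest or smallest.
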